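\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Generic Global Observability of the Networked Competitive Multi-Virus SIR Model with Unknown Susceptible Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the discrete-time susceptible-infected-recovered (SIR) model of $m$ competing viruses on $n$ nodes, each of which reports only a weighted sum of its infection levels. Zhang, Gracy, Ba\c{s}ar, and Par\'e showed that, if the healing rates at each node are distinct, the infection levels can be recovered when no susceptible individuals remain. We keep their hypothesis on the healing rates, with known parameters and exact measurements, and remove the restriction on the susceptible levels. First, if these levels are measured, we show that every state is observable for almost all infection rates. Second, if they are not measured, we show that $m+1$ output samples determine almost every state locally, provided that each node can be infected. Third, and as our main result, we prove a global theorem for every network in which each virus is transmitted within each node. For almost every initial state, the full state, including the susceptible levels, is a rational function of the first $m+1+nm(m+1)/2$ samples. Moreover, for all $T$ outside a set of density zero, the $m+2$ samples at times $0,\dots,m$ and $T$ determine the state at time $T$. Finally, we prove that, for almost all infection rates on such networks, no choice of $m+1$ samples suffices.
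\end{abstract}

\section{Introduction}

Outbreaks often involve several viruses, or several variants of one virus, that cause much the same symptoms. A health authority then sees how many people are ill in each region. It does not see which virus each of them carries, nor how many people can still be infected. Both quantities are needed to forecast an outbreak, so it is important to know whether the symptom counts determine them.

The observability of epidemic models is surveyed in~\cite{cunniffe}, and observers for compartmental and networked single-virus models are designed in~\cite{niazi1,niazi2}. For competing viruses, Zhang, Gracy, Ba\c{s}ar, and Par\'e~\cite{zhang22,zhang23} introduced a networked susceptible-infected-recovered (SIR) model with one aggregated output per node. Their observability theorem~\cite[Theorem~2]{zhang23} says that, if the $m$ healing rates at each node are distinct, then $m$ samples determine the infection levels \emph{when all susceptible levels are known to be zero}. In that situation no transmission occurs, and the model is linear and decoupled. The case of general susceptible levels is left open in~\cite[Section~VII]{zhang23}, and we know of no later work that settles it. The same paper gives a distributed observer whose error in the infection levels vanishes asymptotically, under a Lipschitz-type bound along the trajectory and a matrix inequality~\cite[Theorem~3]{zhang23}.

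General results do not close this gap. The theorems of Aeyels~\cite{aeyels} and of Bara\'nski, Gutman, and \'Spiewak~\cite{baranski} apply to generic or randomly perturbed output maps, whereas here the output is fixed. Sontag~\cite{sontag02} and Gesmundo, Grosdos, and Uschmajew~\cite{gesmundo} bound the number of generic experiments needed to separate points that are distinguishable in the first place. The difficulty in our problem is to prove that distinguishability. We use the observation fields of polynomial systems theory~\cite{sontag79,sontagbook}, which also underlie the rational observers of~\cite{nemcova}. The key step is to show that any generic ambiguity is carried by the complexified dynamics to the set with no susceptible individuals, where it can be ruled out.

\subsection{Paper Contributions}

Assuming known parameters, exact measurements, and distinct healing rates at each node, we obtain the following results.
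\begin{enumerate}[label=\roman*)]
\item If the susceptible levels are measured, then $m$ samples suffice at almost every state, and at all states covered by~\cite[Theorem~2]{zhang23}. For almost all infection rates on any given graph, finitely many samples suffice at \emph{every} state; see Theorem~\ref{thm:known}.
\item If they are not measured, then $m+1$ samples determine almost every state locally if and only if each node can be infected; see Theorem~\ref{thm:local}.
\item If each virus is transmitted within each node, then the aggregated output alone determines almost every state \emph{globally}, through a rational formula. No genericity of the parameters or connectivity of the graph is needed, and $m+2$ suitably timed samples determine the current state; see Theorem~\ref{thm:main}. This gives an exact finite-time estimator for almost every initial state; see Corollary~\ref{cor:est}.
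\item For almost all infection rates in the setting of iii), the number $m+2$ is optimal; see Theorem~\ref{thm:lower}.
\end{enumerate}

\subsection{Paper Outline}

Section~\ref{sec:background} contains the model, the tools, and the problems. Sections~\ref{sec:known} and~\ref{sec:unknown} treat known and unknown susceptible levels, respectively. Section~\ref{sec:estimation} gives the estimator and the lower bound, and Section~\ref{sec:conclusion} lists what remains open.

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, and $D\Psi$ is the Jacobian matrix of a map $\Psi$. ``Almost every'' refers to Lebesgue measure. For subsets of complex affine space, closure and density refer to the Zariski topology. A polynomial map is \emph{dominant} if its image is dense. A set $\mathcal E\subset\mathbb Z_{\ge0}$ has \emph{density zero} if $|\mathcal E\cap[0,T]|/T\to0$. A \emph{sample} is the vector of all $n$ outputs at one time.

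\section{Background}\label{sec:background}

This section describes the model of~\cite{zhang23}, collects the facts that we use, and states the problems.

\subsection{System Model}

There are $n\ge1$ nodes and $m\ge2$ viruses. At node $i$, let $s_i$ be the susceptible fraction, $x_i^k$ the fraction infected with virus $k$, and $r_i=1-s_i-\sum_kx_i^k$ the recovered fraction. Given infection rates $\beta_{ij}^k$, healing rates $\gamma_i^k$, and a sampling parameter $h>0$, put
\begin{gather*}
a_i^k=1-h\gamma_i^k,\qquad b_{ij}^k=h\beta_{ij}^k,\\
f_i^k(x)=\sum_{j=1}^nb_{ij}^kx_j^k,\qquad f_i(x)=\sum_{k=1}^mf_i^k(x).
\end{gather*}
The dynamics and the output are
\begin{subequations}\label{eq:model}
\begin{align}
s_i[t+1]&=s_i[t]\big(1-f_i(x[t])\big),\label{eq:s}\\
x_i^k[t+1]&=a_i^kx_i^k[t]+s_i[t]f_i^k(x[t]),\label{eq:x}\\
y_i[t]&=\textstyle\sum_{k=1}^mc_i^kx_i^k[t].\label{eq:y}
\end{align}
\end{subequations}
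The state $z=(s,x)$ has dimension $N=n(m+1)$. Let $S=\diag(s_i)$, $A^k=\diag(a_i^k)$, $B^k=(b_{ij}^k)$, $C^k=\diag(c_i^k)$, and
\[
M^k(s)=A^k+SB^k,
\]
so that $x^k[t+1]=M^k(s[t])x^k[t]$. The superscript $k$ always labels a virus.

\begin{assumption}\label{as:state}
The initial state lies in the set $\mathcal D$ of nonnegative $z$ with $s_i+\sum_kx_i^k\le1$ for all $i$.
\end{assumption}

\begin{assumption}\label{as:param}
For all $i,j,k$, we have $\beta_{ij}^k\ge0$, $\gamma_i^k>0$, $c_i^k\in(0,1]$, $h\sum_{k,j}\beta_{ij}^k\le1$, and $h\sum_k\gamma_i^k\le1$.
\end{assumption}

\begin{assumption}\label{as:distinct}
For each $i$, the rates $\gamma_i^1,\dots,\gamma_i^m$ are distinct.
\end{assumption}

These are the hypotheses of~\cite[Theorem~2]{zhang23}, and they are in force throughout. They imply that $a_i^1,\dots,a_i^m$ are distinct points of $(0,1)$. We call node $i$ \emph{exposed} if $\beta_{ij}^k>0$ for some $j$ and $k$. The global results use one more condition, which is natural when nodes are well-mixed subpopulations. It holds in the Delta--Omicron example of~\cite{zhang23}.

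\begin{assumption}\label{as:loop}
For all $i$ and $k$, we have $\beta_{ii}^k>0$.
\end{assumption}

A \emph{contact graph} specifies which of the $\beta_{ij}^k$ may be nonzero. ``Almost all infection rates'' refers to these entries, with $h$, $\gamma_i^k$, and $c_i^k$ fixed.

Equations~\eqref{eq:s}--\eqref{eq:x} define a quadratic map $F$, which we also regard as a map of $\CC^N$. For a function $g$ of the state, $g[t]$ denotes $g\circ F^t$. Thus $y_i[t]$ is a polynomial in the initial state, of degree at most $2^t$. The matrix $DF(0)$ is invertible, so $F$ is dominant. Since $s_i[t]$ divides $s_i[t+1]$, the subspace
\[
H=\{(s,x)\in\CC^N:s=0\}
\]
is invariant. On it, $F(0,x)=(0,\mathcal Ax)$, where $\mathcal A=\diag(A^1,\dots,A^m)$.

\subsection{Preliminaries}

\begin{lemma}[{\cite[Lemma~1]{zhang23}}]\label{lem:inv}
Trajectories that start in $\mathcal D$ stay in $\mathcal D$, and along them each $s_i[t]$ is nonincreasing.
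\end{lemma}

\begin{lemma}[{\cite[Theorem~1.4]{bgt}; see also~\cite{petsche}}]\label{lem:bgt}
Let $\Phi$ be a continuous self-map of a Noetherian topological space, let $Z$ be a closed subset, and let $w$ be a point. Then $\{t\ge0:\Phi^t(w)\in Z\}$ either has density zero or contains an infinite arithmetic progression.
\end{lemma}

We also use standard facts from algebraic geometry~\cite{mumford}. Polynomial images of constructible sets are constructible. A constructible set contains a dense open subset of each irreducible component of its closure. On an irreducible variety, every component of the zero set of a nonzero regular function has codimension one. A dominant map between irreducible complex varieties of equal dimension is locally biholomorphic on a dense open set. For a dominant polynomial self-map of $\CC^N$, the degree of the associated field extension is at most the product of the degrees of the components (B\'ezout's inequality).

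\begin{definition}\label{def:rat}
Let $Y$ be a finite list of samples $y[t]$. We say that $Y$ \emph{rationally determines} $z[T]$ if there are a real polynomial $Q$ and a real polynomial map $R$ such that $Q\circ Y\not\equiv0$ and
\begin{equation}\label{eq:rat}
Q(Y(z))\,F^T(z)=R(Y(z))\quad\text{for all }z.
\end{equation}
\end{definition}

This is a global property. If $z$ lies outside the null set $\{Q\circ Y=0\}$, then \emph{every} $z'$ with $Y(z')=Y(z)$ satisfies $F^T(z')=F^T(z)$. Whether $z$ lies in that null set can be read off from the data.

\subsection{Problem Formulation}

With all parameters known, we ask the following questions.
\begin{enumerate}[label=(\roman*)]
\item Do $y$ and $s$ determine the infection levels when $s\neq0$?
\item Does $y$ alone determine the whole state?
\item How many samples of $y$ does an exact estimator need?
\end{enumerate}

\section{Observability with Known Susceptible Levels}\label{sec:known}

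In this section $s[t]$ is measured, as in~\cite[Problem~(iii)]{zhang23}. We begin by noting that the theorem of~\cite{zhang23} does not extend to all states and parameters with an unchanged window.

\begin{example}
Take uncoupled nodes with $m=2$, $h=1$, $(\beta_{ii}^1,\beta_{ii}^2)=(0.4,0.2)$, $(\gamma_i^1,\gamma_i^2)=(0.2,0.1)$, and $(c_i^1,c_i^2)=(1,0.5)$. If $s_i[0]=0.5$, then $y_i[1]=y_i[0]$ and $s_i[1]=0.5-0.2y_i[0]$. Hence two samples of $(y,s)$ do not separate the viruses.
\end{example}

Let $M(s)=\diag(M^1(s),\dots,M^m(s))$. For $v=(v^1,\dots,v^m)\in\CC^{mn}$, let
\[
O(s)v=\Big(\sum_kC^kv^k,\ S\sum_kB^kv^k\Big).
\]
The next lemma verifies the eigenvector test of Hautus~\cite{hautus} at all susceptible levels simultaneously.

\begin{lemma}\label{lem:hautus}
Fix a contact graph. For almost all infection rates, there is no $s\in\CC^n$ for which $\ker O(s)$ contains an eigenvector of $M(s)$.
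\end{lemma}

\begin{proof}
Such an eigenvector $v$, with eigenvalue $\lambda$, satisfies
\begin{gather}
(\lambda-a_i^k)v_i^k=s_i\textstyle\sum_jb_{ij}^kv_j^k,\label{eq:eig}\\
\textstyle\sum_kc_i^kv_i^k=0,\qquad\sum_k(\lambda-a_i^k)v_i^k=0.\label{eq:two}
\end{gather}
Let $I_i=\{k:v_i^k\ne0\}$, $I_i'=\{k\in I_i:a_i^k\ne\lambda\}$, $J=\{i:I_i\ne\emptyset\}$, and $d=\sum_{i\in J}|I_i'|$. These sets have finitely many possible values, so we fix them. For $i\in J$, we have $|I_i|\ge2$ by~\eqref{eq:two}, and $|I_i'|\ge|I_i|-1$ by Assumption~\ref{as:distinct}.

Fix a triple $(\lambda,(s_i)_{i\in J},v)$, with $v$ taken up to scale. For $i\in J$ and $k\in I_i'$, \eqref{eq:eig} is a linear equation in row $i$ of $B^k$ with nonzero constant term. Different pairs $(i,k)$ involve different unknowns. The compatible rates therefore form either the empty set or an affine subspace of codimension $d$. We claim that the triples satisfying~\eqref{eq:two} form a set of dimension less than $d$. The rates compatible with some triple then lie in a proper algebraic subset, which proves the lemma.

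Call $\lambda$ exceptional if it equals some $a_i^k$, or if $(\lambda-a_i^k)/c_i^k=(\lambda-a_i^l)/c_i^l$ for some $i$ and $k\ne l$. By Assumption~\ref{as:distinct}, there are finitely many such values. For all other $\lambda$, the two equations~\eqref{eq:two} are independent on $\CC^{I_i}$ for each $i\in J$. The corresponding triples have dimension at most
\[
1+|J|+\sum_{i\in J}(|I_i|-2)-1=d-|J|<d.
\]
Now fix an exceptional $\lambda$. If $I_i'=I_i$, the first equation in~\eqref{eq:two} confines $(v_i^k)_k$ to a space of dimension $|I_i'|-1$. If $I_i'\ne I_i$, the two equations are independent, because the second is nonzero and has a zero coefficient. The dimension is again $|I_i'|-1$. These triples have dimension at most $|J|+\sum_{i\in J}(|I_i'|-1)-1=d-1$.
\end{proof}

\begin{theorem}\label{thm:known}
Consider~\eqref{eq:model} under Assumptions~\ref{as:state}--\ref{as:distinct}.
\begin{enumerate}
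\item For all infection rates, the data $(y[t],s[t])_{0\le t<m}$ determine $x[0]$ for all initial states outside a proper algebraic set that is disjoint from $\{s=0\}$.
\item There is an integer $T_0$, depending only on $n$ and $m$, with the following property. On every contact graph and for almost all infection rates, the data $(y[t],s[t])_{0\le t<T_0}$ determine every initial state in $\mathcal D$.
\end{enumerate}
\end{theorem}

\begin{proof}
1) We have $(y[t])_{t<m}=\mathbb Ox[0]$, where block $(t,k)$ of the square matrix $\mathbb O$ is $C^kM^k(s[t-1])\cdots M^k(s[0])$. This matrix is known from the data, and $\det\mathbb O$ is a polynomial in the initial state. At $s[0]=0$, Vandermonde's formula gives
\[
\det\mathbb O=\pm\prod_{i}\Big(\prod_kc_i^k\prod_{k<l}(a_i^l-a_i^k)\Big)\ne0.
\]
The exceptional set is $\{\det\mathbb O=0\}$.

2) Take rates as in Lemma~\ref{lem:hautus}. Suppose that two distinct states in $\mathcal D$ give the same $(y[t],s[t])$ for all $t\ge0$. The difference $\delta[t]$ of their infection levels satisfies
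\[
\delta[t+1]=M(s[t])\delta[t],\quad O(s[t])\delta[t]=0,\quad\delta[0]\ne0.
\]
Lemma~\ref{lem:hautus}, applied to the eigenvalue $0$, shows that $\delta[t]\ne0$ for all $t$. By Lemma~\ref{lem:inv}, $s[t]$ has a limit $\bar s$. Any limit point $v$ of $\delta[t]/\|\delta[t]\|$ satisfies $O(\bar s)M(\bar s)^lv=0$ for all $l\ge0$. The vectors with this property form a nonzero invariant subspace, which contains a complex eigenvector of $M(\bar s)$. This contradicts Lemma~\ref{lem:hautus}.

Finally, regard the entries of $y[t](z)-y[t](z')$ and $s[t](z)-s[t](z')$ as polynomials in $z$, $z'$, and all the $a_i^k$, $b_{ij}^k$, $c_i^k$. As in~\cite{sontag79}, Hilbert's basis theorem gives $T_0(n,m)$ such that those with $t<T_0$ generate the same ideal as all of them. Agreement for $t<T_0$ thus implies agreement for all $t$.
\end{proof}

\section{Observability with Unknown Susceptible Levels}\label{sec:unknown}

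From now on only $y$ is measured. We first prove a local result, then compare states that are far apart.

\subsection{Local Observability}

Fix an integer $p\ge1$. The case $p>1$ is needed for the bound of $m+2$ samples. Define
\begin{gather*}
\Psi_p=(y[0],y[p],\dots,y[mp]):\CC^N\to\CC^N,\\
P_i(\lambda)=\prod_{k=1}^m\big(\lambda-(a_i^k)^p\big)=\sum_{l=0}^m\pi_{il}\lambda^l,\\
u_i=\sum_{l=0}^m\pi_{il}\,y_i[lp].
\end{gather*}
The combination $u_i$ filters out the part of the output that is due to healing alone.

\begin{lemma}\label{lem:filter}
We have $u_i=s_iG_i$ for a polynomial $G_i$. If node $i$ is exposed, then $G_i(0,x)\not\equiv0$. The matrix $D\Psi_p(0,x)$ is invertible whenever $G_i(0,x)\ne0$ for all $i$.
\end{lemma}

\begin{proof}
Iterating~\eqref{eq:model} gives
\begin{align*}
y_i[t]={}&\sum_kc_i^k(a_i^k)^tx_i^k\\
&+s_i\sum_kc_i^k\sum_{\tau<t}(a_i^k)^{t-1-\tau}f_i^k[\tau]\prod_{\nu<\tau}(1-f_i[\nu]).
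\end{align*}
The first sum cancels in $u_i$, so $s_i$ divides $u_i$. On $H$, each $f_i^k[\tau]=f_i^k(\mathcal A^\tau x)$ is linear. The part of $G_i(0,x)$ of degree $mp$ is therefore
\[
\pm\Big(\sum_kc_i^kf_i^k(\mathcal A^{mp-1}x)\Big)\prod_{\nu<mp-1}f_i(\mathcal A^\nu x),
\]
which is nonzero if $i$ is exposed.

Replacing each $y_i[mp]$ by $u_i$ does not change $\det D\Psi_p$. At a point of $H$ we have $du_i=G_i\,ds_i$. On the subspace $ds=0$, the remaining differentials are $\sum_kc_i^k(a_i^k)^{lp}dx_i^k$ with $l<m$. They are independent by Vandermonde's formula.
\end{proof}

\begin{theorem}\label{thm:local}
Under Assumptions~\ref{as:state}--\ref{as:distinct}, the map $z\mapsto(y[0],\dots,y[m])$ is a local diffeomorphism at almost every state if and only if every node is exposed.
\end{theorem}

\begin{proof}
If every node is exposed, then $\det D\Psi_1$ is a nonzero polynomial by Lemma~\ref{lem:filter}. If node $i$ is not exposed, then no output depends on $s_i$.
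\end{proof}

\subsection{Two Properties of the Complexified Dynamics}

A property that holds on a dense open set could fail everywhere on the subspace $H$. The next lemma excludes this when the property is preserved by the dynamics. It rests on the fact that $f_j[\tau]=1$ forces $s_j[\tau+1]=0$.

\begin{lemma}\label{lem:descent}
Suppose that every node is exposed. If $\Omega\subset\CC^N$ is constructible and dense, and $F^p(\Omega)\subset\Omega$, then $\Omega\cap H$ is dense in $H$.
\end{lemma}

\begin{proof}
Let $\Omega_j=\Omega\cap\{s_1=\dots=s_j=0\}$. These sets are constructible and invariant under $F^p$. We prove by induction that $H\subset\overline{\Omega_j}$. This holds for $j=0$, and the case $j=n$ is the lemma.

Let $Z$ be an irreducible component of $\overline{\Omega_{j-1}}$ that contains $H$. There is a proper closed subset $Z'\subset Z$ with $Z\setminus Z'\subset\Omega_{j-1}$. For $\tau\in\mathbb Z$, put
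\[
\Pi_\tau=\{(0,x):f_j(\mathcal A^\tau x)=1\}.
\]
These affine hyperplanes of $H$ are pairwise distinct, because $f_j\ne0$ and the diagonal entries of $\mathcal A$ lie in $(0,1)$. The union of any infinitely many of them is thus dense in $H$.

For $\tau\ge0$, let $Z_\tau$ be an irreducible component of $Z\cap\{f_j[\tau]=1\}$ that contains $\Pi_\tau$. The origin lies in $Z$ and has $f_j[\tau]=0$. Hence $Z_\tau$ has codimension one in $Z$ and does not contain $H$. It follows that $Z_\tau$ contains only finitely many of the hyperplanes, so infinitely many of the $Z_\tau$ are distinct. Only finitely many irreducible subvarieties of codimension one lie in $Z'$. We can therefore choose $\tau$ with $Z_\tau\not\subset Z'$.

If $t>\tau$ is a multiple of $p$, then $F^t(Z_\tau\setminus Z')\subset\Omega_j$. Taking closures gives
\[
\Pi_{\tau-t}=F^t(\Pi_\tau)\subset\overline{\Omega_j}.
\]
This holds for infinitely many $t$, so $H\subset\overline{\Omega_j}$.
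\end{proof}

The second property concerns a whole hypersurface of states whose output at node $i$ looks like pure healing. We show that node $i$ must then run out of susceptible individuals.

\begin{lemma}\label{lem:hyper}
Under Assumption~\ref{as:loop}, let $\Sigma\subset\CC^N$ be an irreducible hypersurface on which $u_i[jp]=0$ for all $j\ge0$. Then $s_i[t]=0$ on $\Sigma$ for all large $t$.
\end{lemma}

\begin{proof}
Suppose not. Then no $s_i[t]$ vanishes identically on $\Sigma$, so every $G_i[jp]$ does. The irreducible polynomial $q$ that defines $\Sigma$ thus divides every $G_i[jp]$.

\emph{Step 1: The leading coefficient in $s_i$.} Regard all polynomials as polynomials in $s_i$. We claim that, for $t\ge1$, both $s_i[t]$ and $x_i^k[t]$ have degree $2^{t-1}$, while the coordinates of the other nodes have smaller degree. We also claim that the two leading coefficients are $\mu_t$ and $\kappa_t(b_{ii}^k)^{t-1}f_i^k$, where $\mu_1=1-f_i$, $\kappa_1=1$, and
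\[
\kappa_{t+1}=\mu_t\kappa_t,\qquad\mu_{t+1}=-\mu_t\kappa_t\sum_k(b_{ii}^k)^tf_i^k.
\]
The case $t=1$ is~\eqref{eq:model}. If the claims hold at time $t$, then $f_i^k[t]$ has degree $2^{t-1}$ and leading coefficient $\kappa_t(b_{ii}^k)^tf_i^k$. For $l\ne i$, the product $s_l[t]f_l^k[t]$ has degree less than $2^t$. Substitution in~\eqref{eq:model} completes the induction.

The leading coefficient $\theta$ of $G_i$ is therefore that of $y_i[mp]$. Up to sign, it is a product of factors of the forms
\begin{equation}\label{eq:factors}
1-f_i\qquad\text{and}\qquad\sum_kw_kf_i^k\quad(\text{all }w_k>0).
\end{equation}
The leading coefficient of $q$ divides $\theta$.

\emph{Step 2: The polynomial $q$ involves $s_i$.} Otherwise $q$ is a constant multiple of one of the factors~\eqref{eq:factors}. Restricting to $H$, we see that $q(x)$ divides $G_i(0,\mathcal A^{jp}x)$. Equivalently, $q(\mathcal A^{-jp}x)$ divides $G_i(0,x)$, for every $j\ge0$.

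No two of these polynomials of degree one are proportional. For $q=1-f_i$, they have equal constant terms and different linear parts. In the other case, the coefficients of $x_i^1$ and $x_i^2$ are nonzero, and their ratio is multiplied by $(a_i^2/a_i^1)^p\ne1$ when $j$ increases by one. Hence $G_i(0,x)\equiv0$, contrary to Lemma~\ref{lem:filter}.

\emph{Step 3: Reduction to one node and one virus.} Let $E$ be the plane on which all coordinates vanish except $\sigma=s_i$ and $\xi=x_i^1$. Write $a=a_i^1$, $b=b_{ii}^1$, and $c=c_i^1$. The plane is invariant, and on it
\[
F(\sigma,\xi)=\big(\sigma(1-b\xi),\ \xi(a+b\sigma)\big),\qquad y_i=c\xi.
\]
No factor in~\eqref{eq:factors} vanishes identically on $E$, so $q|_E$ has positive degree in $\sigma$. An irreducible factor of positive degree in $\sigma$ defines a curve $\mathcal C\subset E\cap\Sigma$ on which $\xi$ is not constant. The functions $\eta_j=\xi[jp]$ on $\mathcal C$ satisfy
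\begin{equation}\label{eq:rec}
\sum_{l=0}^m\pi_{il}\,\eta_{j+l}=0,\qquad j\ge0.
\end{equation}
Since $\pi_{i0}\ne0$, this recurrence can be run backward. As $\eta_0$ is not constant, $\eta_j$ is nonconstant for arbitrarily large $j$. As $\xi[t]$ divides $\xi[t+1]$, no $\eta_j$ is identically zero.

On $E$ we have $G_i=\xi\tilde G$ for a polynomial $\tilde G$. At $\xi=0$, the quotient $u_i/\xi$ equals $cP_i((a+b\sigma)^p)$. Since $a^p$ is a simple root of $P_i$,
\[
\tilde G(0,0)=c\,b\,p\,a^{p-1}P_i'(a^p)\ne0.
\]
On $\mathcal C$ we have $0=G_i[jp]=\eta_j\tilde G[jp]$, and so $\tilde G[jp]=0$ for all $j$. Consequently, no orbit that starts on $\mathcal C$ converges to the origin.

\emph{Step 4: Such an orbit exists.} The $\eta_j$ are meromorphic on the compact Riemann surface obtained by normalizing $\mathcal C$ and adding finitely many points at infinity. Fix a local parameter at each added point. The constant terms of the Laurent expansions of the $\eta_j$ at that point satisfy~\eqref{eq:rec}. They tend to zero, because the roots of $P_i$ lie in $(0,1)$.

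Choose $j$ such that $\eta_j$ is nonconstant and none of its constant terms at the added points equals $1/b$. A nonconstant meromorphic function on a compact Riemann surface takes the value $1/b$. By the choice of $j$, it does not do so at an added point. There is thus a point of $\mathcal C$ with $b\,\xi[jp]=1$. Its orbit has $\sigma[t]=0$ for $t>jp$, and from then on $\xi[t+1]=a\xi[t]$. This orbit converges to the origin, contradicting Step~3.
\end{proof}

\subsection{Global Observability}

We describe a generic ambiguity by a variety of pairs of states.

\begin{definition}
A \emph{correspondence} is an irreducible closed subvariety $W\subset\CC^N\times\CC^N$ of dimension $N$ whose projection $(z,z')\mapsto z$ is dominant. We write $W_t$ for the closure of $(F\times F)^t(W)$.
\end{definition}

The diagonal is a correspondence. So is each $W_t$, because $F$ is dominant.

\begin{proposition}\label{prop:merge}
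Under Assumption~\ref{as:loop}, let $W$ be a correspondence on which $y[t](z)=y[t](z')$ for all $t$ in an infinite arithmetic progression. Then $W_t$ is the diagonal for all large $t$.
\end{proposition}

\begin{proof}
After replacing $W$ by some $W_t$, we may take the progression to be $p\mathbb Z_{\ge0}$. All the $W_{jp}$ then lie in
\[
X=\{(z,z'):\Psi_p(z)=\Psi_p(z')\}.
\]

\emph{Step 1: Local structure.} Call $(z_0,z_0')\in X$ regular if $D\Psi_p(z_0)$ is invertible. Near a regular point, $X$ is the graph $\{(\chi(z'),z')\}$ of the holomorphic map $\chi=\Psi_p^{-1}\circ\Psi_p$, with the inverse taken near $z_0$. This graph is a connected manifold of dimension $N$. Any correspondence in $X$ through the point has dimension $N$ there, and so coincides with the graph near the point. Such a correspondence is therefore unique, and it is an irreducible component of $X$.

By Lemma~\ref{lem:filter}, $\det D\Psi_p\not\equiv0$, so every correspondence in $X$ has a regular point. Hence only finitely many of the $W_{jp}$ are distinct.

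\emph{Step 2: Moving the first state into $H$.} Let $\Omega$ be the union of the projections of the $W_{jp}$ to the first factor. It is dense and invariant under $F^p$, and it is constructible by Step~1. By Lemma~\ref{lem:descent}, it contains a dense open subset of $H$. The polynomials $G_i(0,\mathcal A^{lp}x)$ are nonzero, and countably many hypersurfaces cannot cover that subset. There are thus an index $j$ and a point $(z_0,z_0')\in W_{jp}$ such that
\begin{equation}\label{eq:choice}
z_0\in H,\qquad G_i[lp](z_0)\ne0\quad\text{for all }i\text{ and }l\ge0.
\end{equation}

\emph{Step 3: The second state enters $H$.} The point $(z_0,z_0')$ is regular by Lemma~\ref{lem:filter}. The graph of $\chi$ lies in $W_{jp}$, so $u_i[lp]=u_i[lp]\circ\chi$ near $z_0'$ for all $l$. Since $s_i$ divides $u_i[lp]$, the zero set of the holomorphic function $s_i\circ\chi$ lies in the proper algebraic set
\[
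\{z':u_i[lp](z')=0\text{ for all }l\ge0\}.
\]
That zero set contains $z_0'$ and has dimension at least $N-1$ there. The algebraic set therefore has an irreducible component of dimension $N-1$ through $z_0'$. By Lemma~\ref{lem:hyper}, $s_i[t](z_0')=0$ for all large $t$. This holds for every $i$.

\emph{Step 4: Comparison in $H$.} For large $l$, both $z_1=F^{lp}(z_0)$ and $z_1'=F^{lp}(z_0')$ lie in $H$. They have the same outputs at times $0,p,\dots,(m-1)p$, so $z_1=z_1'$ by Vandermonde's formula. By~\eqref{eq:choice}, $(z_1,z_1)$ is regular. It lies on $W_{(j+l)p}$ and on the diagonal, so the two coincide by Step~1. All later $W_t$ are then the diagonal as well.
\end{proof}

The map $F$ need not be injective, so a further argument is needed to recover the initial state.

\begin{lemma}\label{lem:back}
Under Assumption~\ref{as:loop}, a correspondence $W$ on which $F(z)=F(z')$ and $y(z)=y(z')$ is the diagonal.
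\end{lemma}

\begin{proof}
Split the rational matrix function $\Lambda(z)=Dy\,DF(z)^{-1}$ into $n\times n$ blocks $\Lambda^0,\Lambda^1,\dots,\Lambda^m$, corresponding to $s,x^1,\dots,x^m$. At $z=0$ we have $\Lambda^0=0$ and $\Lambda^1=C^1(A^1)^{-1}$. The matrices $DF(z)$, $\Lambda^1-\Lambda^0$, and $M^k(s)$ are therefore invertible on a dense open set.

Near a generic point $(z,z')$, $W$ is the graph of a holomorphic map $z'=\psi(z)$. Differentiating the two identities gives
\[
DF(z')\,D\psi=DF(z),\qquad Dy\,D\psi=Dy.
\]
Thus $D\psi$ is invertible, and
\[
\Lambda(z)DF(z')=Dy\,(D\psi)^{-1}=Dy=\Lambda(z)DF(z).
\]
The columns that correspond to $x^1$ give
\[
(\Lambda^1-\Lambda^0)(S-S')B^1=0.
\]
Since $B^1$ has a positive diagonal, $s=s'$. Then $F(z)=F(z')$ gives $M(s)(x-x')=0$, so $x=x'$. Hence $z=z'$ on a dense subset of $W$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
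Consider~\eqref{eq:model} with any parameters that satisfy Assumptions~\ref{as:param}--\ref{as:loop}, and let
\[
T_*=m+1+\frac{nm(m+1)}2.
\]
\begin{enumerate}
\item The samples $y[0],\dots,y[T_*-1]$ rationally determine the initial state $z[0]=(s[0],x[0])$. In particular, they distinguish almost every state in $\mathcal D$ from all other states.
\item There is a set $\mathcal E$ of density zero, depending only on the parameters, such that for every integer $T>m$ outside $\mathcal E$, the $m+2$ samples $y[0],\dots,y[m],y[T]$ rationally determine $z[T]$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $K=\CC(z)$, with algebraic closure $\bar K$. Let $L_T$ be the subfield generated over $\CC$ by the entries of $y[0],\dots,y[T-1]$. Since $\det D\Psi_1\not\equiv0$, the extension $K/L_{m+1}$ is finite. B\'ezout's inequality gives
\begin{equation}\label{eq:bezout}
[K:L_{m+1}]\le\prod_{t=0}^m2^{tn}=2^{nm(m+1)/2}.
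\end{equation}
There are finitely many embeddings $\iota:K\to\bar K$ that fix $L_{m+1}$. For each of them, the polynomials that vanish at $(z,\iota z)\in\bar K^{2N}$ define a correspondence $W^\iota$. A polynomial $g$ is fixed by $\iota$ if and only if $g(z)=g(z')$ on $W^\iota$. By separability, an element of $K$ lies in an intermediate field $L$ if and only if it is fixed by every $\iota$ that fixes $L$.

1) Suppose that $\iota$ fixes every $L_T$. By Proposition~\ref{prop:merge}, there is a least $t\ge0$ for which $W^\iota_t$ is the diagonal. If $t\ge1$, then Lemma~\ref{lem:back} applies to $W^\iota_{t-1}$ and contradicts minimality. Thus $\iota$ is the identity, and $\bigcup_TL_T=K$.

If $L_{T+1}=L_T$, then $y[T]$ is a rational function of $y[0],\dots,y[T-1]$. Composing this identity with the dominant map $F$ gives $L_{T+2}=L_{T+1}$. The chain $L_{m+1}\subset L_{m+2}\subset\cdots$ therefore increases strictly until it reaches $K$. Each strict step has degree at least two, so~\eqref{eq:bezout} gives $L_{T_*}=K$.

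2) For each $\iota$, let $\mathcal T_\iota$ be the set of $t$ such that $\iota$ fixes $y[t]$. Apply Lemma~\ref{lem:bgt} to the map $F\times F$ on $\bar K^{2N}$ with the Zariski topology, the point $(z,\iota z)$, and the closed set $\{y(z)=y(z')\}$. Either $\mathcal T_\iota$ has density zero, or it contains an infinite arithmetic progression. In the second case, Proposition~\ref{prop:merge} gives $t_\iota$ such that $\iota$ fixes $z[T]$ for all $T\ge t_\iota$.

Let $\mathcal E$ be the union of the sets $\mathcal T_\iota$ from the first case and the finite sets $\{t:t<t_\iota\}$ from the second. It has density zero. If $T\notin\mathcal E$, then every $\iota$ that fixes $y[T]$ also fixes $z[T]$. The entries of $z[T]$ thus lie in $L_{m+1}(y[T])$.

In both parts, clearing denominators gives~\eqref{eq:rat} with complex coefficients. Since $Y$ and $F$ are real, the real parts of $(Q,R)$ satisfy~\eqref{eq:rat}, and so do the imaginary parts. At least one of these two pairs has $Q\circ Y\not\equiv0$.
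\end{proof}

\begin{remark}
Some states must be excluded, since all states with $x=0$ have zero output. Assumption~\ref{as:distinct} cannot simply be omitted either. If two viruses have the same $A^k$, $B^k$, and $C^k$, then only the sum of their infection levels affects the output.
\end{remark}

\section{State Estimation}\label{sec:estimation}

This section turns Theorem~\ref{thm:main} into an estimator and shows that the count $m+2$ cannot be lowered.

\begin{corollary}\label{cor:est}
Under Assumptions~\ref{as:state}--\ref{as:loop}, let $Y=(y[0],\dots,y[T_*-1])$, and let $Q$ and $R$ be given by part 1) of Theorem~\ref{thm:main}. For almost every initial state, the estimator
\[
\hat z[t]=F^t\big(R(Y)/Q(Y)\big),\qquad t\ge T_*-1,
\]
recovers $s[t]$, $x[t]$, and hence $r[t]$, exactly. For each such state and each fixed $t$, a small error $e$ in $Y$ causes an estimation error $O(\|e\|)$.
\end{corollary}

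\begin{proof}
Where $Q(Y)\ne0$, exactness follows from~\eqref{eq:rat}, and the estimator is a smooth function of $Y$.
\end{proof}

\begin{remark}
Unlike~\cite[Theorem~3]{zhang23}, Corollary~\ref{cor:est} needs no Lipschitz-type hypothesis and no matrix inequality, and its error is zero after finitely many steps. For the five-node, two-variant example of~\cite{zhang23}, $T_*=18$. On the other hand, our estimator is centralized, and we do not claim that $Q$ and $R$ are cheap to compute or well conditioned.
\end{remark}

The $m+1$ samples in Theorem~\ref{thm:local} contain exactly as many numbers as the state. We now show that so few samples are typically ambiguous, however they are timed.

\begin{theorem}\label{thm:lower}
Fix a contact graph that allows all $\beta_{ii}^k$ to be positive, and let Assumptions~\ref{as:state}--\ref{as:loop} hold. For almost all infection rates, the following is true for all times $0\le t_0<\dots<t_m$ and $T\ge0$. No function of $y[t_0],\dots,y[t_m]$ equals $z[T]$ for almost every initial state in $\mathcal D$.
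\end{theorem}

\begin{proof}
There are countably many choices of times, so we fix one. Let $\Psi=(y[t_0],\dots,y[t_m])$. The rescaled map $\varepsilon^{-1}\Psi(s,\varepsilon\xi)$ is polynomial in $(\varepsilon,s,\xi)$. At $\varepsilon=0$, its blocks are $\sum_kC^kM^k(s)^{t_l}\xi^k$. Let $Y_i(\varepsilon,s,\xi)\in\RR^{m+1}$ collect its entries at node $i$.

\emph{Step 1: Filtering.} Put $\omega(\lambda)=(\lambda^{t_0},\dots,\lambda^{t_m})^\top$ and
\begin{align*}
V_i(\lambda)&=\det[\omega(a_i^1),\dots,\omega(a_i^m),\omega(\lambda)],\\
v_i&=\det[\omega(a_i^1),\dots,\omega(a_i^m),Y_i].
\end{align*}
By Descartes' rule of signs, a nonzero polynomial with at most $d$ terms has at most $d-1$ positive roots, counted with multiplicity. Hence all maximal minors of $[\omega(\lambda_1),\dots,\omega(\lambda_m)]$ are nonzero when the $\lambda_k$ are distinct and positive. It also follows that the $a_i^k$ are the only positive roots of $V_i$, and that they are simple. So the numbers $V_i'(a_i^k)$ take both signs.

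Since $v_i$ vanishes when $s_i=0$, we can write $v_i=s_ig_i(\varepsilon,s,\xi)$. The function $\ell_i(\xi)=g_i(0,0,\xi)$ is linear. Differentiating $M^k(s)^{t_l}$ at $s=0$ shows that its coefficient of $\xi_j^k$ is $b_{ij}^k$ times a number independent of the infection rates. For $j=i$, that number is $c_i^kV_i'(a_i^k)$. Thus $\ker\ell_1$ meets the open positive orthant.

The rate $b_{11}^1$ enters only the coefficient of $\xi_1^1$ in $\ell_1$, and the coefficient of $\xi_1^2$ in $\ell_1$ is nonzero. For almost all rates, therefore, no $\ell_j$ with $j\ne1$ is proportional to $\ell_1$, and the $b_{11}^k$ are distinct. Fix such rates.

\emph{Step 2: A base point.} Let $e_1$ be the first unit vector, let $\omega_k(\sigma)=\omega(a_1^k+\sigma b_{11}^k)$, and define
\begin{multline*}
\Delta(\sigma,\xi)=\det\big[\omega_1(\sigma),\dots,\omega_m(\sigma),\\
Y_1(0,0,\xi)-Y_1(0,\sigma e_1,\xi)\big].
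\end{multline*}
This function is linear in $\xi$. If $\xi$ is supported on node $1$, then
\begin{equation}\label{eq:span}
Y_1(0,\sigma e_1,\xi)=\sum_kc_1^k\xi_1^k\,\omega_k(\sigma).
\end{equation}
The minor of $[\omega_1(\sigma),\dots,\omega_m(\sigma)]$ that omits row $l$ has degree exactly $t_0+\dots+t_m-t_l$ in $\sigma$, because the $b_{11}^k$ are distinct and positive. These degrees are distinct. For nonzero $\xi$ supported on node $1$, we have $Y_1(0,0,\xi)\ne0$, and so $\Delta(\cdot,\xi)\not\equiv0$. As $m\ge2$, some such $\xi$ lies in $\ker\ell_1$. By avoiding finitely many proper subspaces of $\ker\ell_1$, we find a positive vector $\xi^*$ with
\[
\ell_1(\xi^*)=0,\quad\ell_j(\xi^*)\ne0\ \ (j\ne1),\quad\Delta(\cdot,\xi^*)\not\equiv0.
\]

\emph{Step 3: Local coordinates.} Let $w$ consist of $v_2,\dots,v_n$ and the first $m$ entries of every $Y_i$. Then $(w,v_1)$ is an invertible linear function of the rescaled samples. By the computation in Lemma~\ref{lem:filter}, $(s_1,w)$ are local coordinates near $(s,\xi)=(0,\xi^*)$, depending smoothly on small $\varepsilon$. We work in a neighborhood where $g_j$ has the sign of $\ell_j(\xi^*)$ for each $j\ne1$. Write $g_1=g(\varepsilon,s_1,w)$, and let $w^*$ be the value of $w$ at $(0,0,\xi^*)$.

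We claim that $g(0,\sigma,w^*)\ne0$ for all small $\sigma>0$. If it vanishes, then at $\varepsilon=0$ the point $(s,\xi)$ with coordinates $(\sigma,w^*)$ has the same samples as $(0,\xi^*)$. For $j\ne1$, $v_j=0$ gives $s_j=0$, and the samples at node $j$ then give $\xi_j^k=\xi_j^{*k}$ for all $k$. Consequently,
\[
Y_1(0,0,\xi^*)-Y_1(0,\sigma e_1,\xi^*)=Y_1(0,\sigma e_1,\xi-\xi^*),
\]
and~\eqref{eq:span} gives $\Delta(\sigma,\xi^*)=0$. This happens for only finitely many $\sigma$, which proves the claim.

\emph{Step 4: Two preimages.} Fix such a small $\sigma>0$. The form $\ell_1$ changes sign at $\xi^*$. We can thus choose $w$ near $w^*$, with $v_2=\dots=v_n=0$, such that $g(0,0,w)\,g(0,\sigma,w)<0$. By continuity, there are $\sigma_0\in(0,\sigma)$, a small $\varepsilon>0$, and a nonempty open set of $w$ on which
\[
g(\varepsilon,\sigma_0,w)\,g(\varepsilon,\sigma,w)<0,\qquad v_j\ell_j(\xi^*)>0\ \ (j\ne1).
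\]
For these $w$, consider any value strictly between $0$ and $\sigma_0g(\varepsilon,\sigma_0,w)$. The function $s_1\mapsto v_1=s_1g(\varepsilon,s_1,w)$ takes this value both in $(0,\sigma_0)$ and in $(\sigma_0,\sigma)$.

We have found a nonempty open set of values of $\Psi$, each with two distinct preimages $(s,\varepsilon\xi)$ whose coordinates are all positive. The construction can be carried out arbitrarily close to the origin, where $F^T$ is injective. The two preimages then lie in $\mathcal D$ and have different states at time $T$. The polynomial map $\Psi:\RR^N\to\RR^N$ sends null sets to null sets. Removing a null set of initial states therefore leaves some such pair intact, and no function of the samples is correct on both of its members.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

This paper has extended the observability theorem of~\cite{zhang23} from zero susceptible levels to general ones. With distinct healing rates and within-node transmission of each virus, the aggregated output determines almost every state globally, even when the susceptible levels are unknown. For almost all infection rates, the least number of suitably timed samples that determines the current state, for almost every initial state, is exactly $m+2$, whatever the size of the network. When the susceptible levels are measured, every state is observable for almost all infection rates.

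Several questions remain. Our proof does not identify the exceptional set $\mathcal E$, and in particular it does not show that $m+2$ \emph{consecutive} samples suffice. We have no explicit bound on $T_0$ in Theorem~\ref{thm:known}. We also do not know whether Assumption~\ref{as:loop} can be weakened to exposure of every node in Theorem~\ref{thm:main}. Finally, a distributed estimator with comparable guarantees under measurement noise would be valuable in practice.

\end{document}
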